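# The Price of Monotonicity in Sketched Federated Linear Bandits: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In sketched federated linear bandits, the server replaces the covariance matrix by an $l\times d$ sketch plus a multiple of the identity. The communication analysis needs this matrix to grow in the Loewner order. Spectral Compensation Frequent Directions (SCFD) is monotone in this sense, but its error scales with the sum of the discarded eigenvalues. The truncated SVD pays only for the largest discarded eigenvalue, but it is not monotone. This paper determines how much of the gap is caused by monotonicity. For high-dimensional streams with trace at most $H$ and $(k+1)$-st eigenvalue at most $\sigma$, the optimal error of a monotone sketch of size $l\ge 2k$ is $\Theta(\sigma^{2/3}(H/l)^{1/3})$, whereas SCFD has error $\Theta(H/l)$. More generally, we find the optimal error for every prescribed spectrum of a singular covariance matrix, up to absolute constants and a factor of two in the sketch size. The upper bound is attained by a deterministic online algorithm that filters each action before passing it to SCFD. The lower bound holds even for algorithms that know the whole stream in advance.

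## 1 Introduction

Contextual linear bandit algorithms build their estimates and confidence sets from the covariance matrix $C_t=\sum_{s\le t}x_sx_s^\top$ of the played actions [2]. In the federated setting, $M$ agents share this matrix through a server, at a cost of $O(d^2)$ scalars per exchange [3, 4].

The FSCLB algorithm of Yang, Xie, Liu and Lian [1] lowers this cost to $O(ld)$ by working with $V_t=S_t^\top S_t+\rho_tI$, where $S_t\in\mathbb R^{l\times d}$. It relies on two properties of $V_t$. The first is *accuracy*: $\|V_t-C_t\|$ controls the bias of the ridge estimate. The second is *monotonicity*: $V_t\succeq V_{t-1}$ underlies the analysis of the asynchronous trigger. FSCLB obtains both from SCFD [6], and so inherits an error of about $\frac1l\sum_{i>l}\lambda_i(C_t)$. Without monotonicity, error $\lambda_{l+1}(C_t)$ is possible, which can be smaller by a factor of order $d/l$. We therefore ask:

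> *How accurate can a sketch of size $l$ be if it is never allowed to decrease?*

If all actions lie on the coordinate axes, monotonicity is free: raise every diagonal entry of $C_t$ to at least $\lambda_{l+1}(C_t)$. For general actions, the following informal calculation suggests a cost.

Suppose an action puts mass $a$ on a heavy direction and mass $\sigma$ on a new weak direction. It creates a cross term $\sqrt{a\sigma}$, which a sketch with error $\epsilon$ must record once $a\gtrsim\epsilon^2/\sigma$. A positive semidefinite increment cannot record this cross term without also storing weak mass of order $\sigma$. With total mass $H$, the sketch is forced to take in weak mass $H\sigma^2/\epsilon^2$. Raising $\rho_t$ by one disposes of only about $l$ units of it. Hence $\epsilon^3\gtrsim\sigma^2H/l$.

We prove that this is the only obstruction. Our contributions are as follows.

**Algorithmic framework.** We propose Filtered SCFD (F-SCFD), which has three stages.

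1) *Separating the weak directions.* Each action is split into its projection on a growing subspace and a residual whose covariance is small.

2) *Repairing the cross terms.* The residual is replaced by a prediction with little total mass. The prediction is driven by the cross-covariance error accumulated so far.

3) *Compressing with SCFD.* The filtered stream has nearly the same covariance as the original stream, but a short spectral tail.

**Theoretical analysis.** We define a quantity $\Gamma_k(C)$ from the eigenvalues of $C$. F-SCFD with size $2k$ has error $O(\Gamma_k(C_t))$ in every round (Theorem 5.1). For every singular $C$, some stream with covariance $C$ forces error $\Omega(\Gamma_l(C))$ on every monotone sketch of size $l$ (Theorem 5.2). We also show that the compensation $\rho_tI$ is necessary for the cube root, and we give federated and reduced-memory versions.

**Table 1: Summary of the main results**

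| Sketch of size $l$ | Monotone | Worst-case error |
|---|---|---|
| Truncated SVD | No | $\Theta(\sigma)$ |
| SCFD [6], used by FSCLB [1] | Yes | $\Theta(H/l)$ |
| Any sketch with $\rho_t\equiv0$ (this paper) | Yes | $\Omega(\sigma^{1/2}(H/l)^{1/2})$ |
| Any sketch (this paper) | Yes | $\Omega(\sigma^{2/3}(H/l)^{1/3})$ |
| **F-SCFD** (this paper) | Yes | $O(\sigma^{2/3}(H/l)^{1/3})$ |

The streams satisfy $\operatorname{tr}C_T\le H$ and $\lambda_{k+1}(C_T)\le\sigma$, with $l\ge2k\ge2$ and $d\ge H/\sigma\ge6l$.

## 2 Related Work

**Federated and sketched bandits.** Asynchronous federated linear bandits were studied in [3, 4]. Sketching with Frequent Directions (FD) was applied to linear bandits in [8], and to the asynchronous federated setting in [1]. Heavy spectral tails are a recognized weakness of these methods. Proposed remedies include multi-scale sketches [10] and cluster-aware sketches [11]. We keep the size of the published sketch fixed and ask for the best monotone sequence.

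**Monotone sketches.** FD and its merge guarantee are analyzed in [5]. Robust FD [7], SCFD [6] and Sketchy [9] compensate for the truncated mass with a multiple of the identity. To our knowledge, the FD tail bound was the best error bound for a monotone sketch of fixed size. The space lower bound in [5] concerns the representation of a single matrix, so it does not separate monotone from non-monotone sketches.

**Online low-rank approximation.** Our first stage is the residual-eigenvector rule of online PCA [12, 13]. We count its steps with a volume argument, in the spirit of [2, 14]. Consistent low-rank approximation [15] also constrains successive outputs, by limiting how far the subspace moves.

**Adaptive filtering.** Our second stage is an implicit form of the least-mean-squares (LMS) rule [16]. Its energy inequality is a matrix version of the one behind the $H^\infty$ optimality of LMS [17]. What is new here is its use to trade covariance error against spectral tail, and the proof that this trade is optimal.

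## 3 Preliminaries

### 3.1 Notation and Definition

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, $A_+$ for the positive part of a symmetric matrix, and $\ln_+=\max\{\ln,0\}$. For $C\succeq0$, let $\lambda_1(C)\ge\dots\ge\lambda_d(C)$ be its eigenvalues, with $\lambda_i=0$ for $i>d$. For $1\le k<d$, put

$$h_k(C)=\frac1k\sum_{i\le k}\lambda_i,\qquad \operatorname{tail}_k(C)=\sum_{i>k}\lambda_i,$$

$$\Gamma_k(C)=\min_{k\le n\le d}\ \max\Big\{\frac1k\sum_{i=k+1}^n\lambda_i,\ \big(h_k\lambda_{n+1}^2\big)^{1/3}\Big\}.$$

Thus $\Gamma_k$ pays for the tail up to a cutoff $n$. Everything beyond the cutoff costs one cube-root term, however many eigenvalues remain. All three quantities are nondecreasing in the Loewner order. Taking $n=d$ and $n=k$ gives

$$\Gamma_k\le\min\big\{\operatorname{tail}_k/k,\ (h_k\lambda_{k+1}^2)^{1/3}\big\}\le h_k. \tag{1}$$

### 3.2 Problem Setting

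**Monotone sketch.** Actions $x_1,\dots,x_T\in\mathbb R^d$ arrive in sequence and may depend on earlier outputs. A *monotone sketch of size* $l<d$ is a sequence

$$V_t=B_t+\rho_tI,\qquad B_t\succeq0,\quad\operatorname{rank}B_t\le l,\quad\rho_t\ge0,\qquad 0=V_0\preceq V_1\preceq\dots\preceq V_T.$$

Its *error* is $\max_t\|V_t-C_t\|$.

**Role in bandits.** Suppose $C_t\preceq V_t\preceq C_t+\epsilon I$, and let $\widetilde V=\lambda I+V_t$. The ridge estimate based on $\widetilde V$ has bias $\|(\widetilde V-C_t)\theta^*\|_{\widetilde V^{-1}}\le\sqrt{\lambda+\epsilon}\,\|\theta^*\|$. This is how the error enters the confidence radius.

**SCFD.** To insert $E\succeq0$ into a state $(B,\rho)$, SCFD sets

$$\delta=\lambda_l(B+E),\qquad B\leftarrow(B+E-\delta I)_+,\qquad\rho\leftarrow\rho+\delta .$$

An agent inserts $E=xx^\top$. The FSCLB server inserts an uploaded sketch and also adds the uploaded scalar to $\rho$. Since $(A-\delta I)_++\delta I\succeq A$, the matrix $B+\rho I$ never decreases. The server's sequence is therefore monotone whatever sketches the agents upload.

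For single actions, $\operatorname{tr}B_t+l\rho_t=\operatorname{tr}C_t$ and $B_t\preceq C_t$. So on *every* stream the error of SCFD is at least

$$\rho_T-\lambda_d(C_T)\ge\operatorname{tail}_l(C_T)/l-\lambda_d(C_T). \tag{2}$$

## 4 Algorithm

This section presents F-SCFD and states the guarantees of its stages. Proofs are in the Appendix.

**Table 2: Notations**

| Notation | Definition |
|---|---|
| $\tau$ | current error scale |
| $\mu$ | level below which a direction counts as weak |
| $P$ | projector on the absorbed directions |
| $R$ | covariance outside the range of $P$ |
| $Z$ | accumulated cross-covariance error |

**Algorithm 1: Filtered SCFD**

**Input:** integers $1\le k<l<d$ and an arbitrarily small $\tau_0>0$.
**Initialize:** $C,P,R,Z,B\leftarrow0$, $\rho\leftarrow0$, $\tau\leftarrow\tau_0$.

In each round $t$:

1. Set $C\leftarrow C+x_tx_t^\top$.
2. If $\Gamma_k(C)>\tau$, double $\tau$ until $\tau\ge\Gamma_k(C)$, and reset $P,R,Z\leftarrow0$.
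3. Set $\mu\leftarrow\sqrt{\tau^3/\max\{\tau,h_k(C)\}}$, $\eta\leftarrow\mu/\tau^2$ and $w\leftarrow1$.
4. While $R$ has a unit eigenvector $u$ with eigenvalue $\nu\ge e\mu$, *absorb* it: $P\leftarrow P+uu^\top$, $R\leftarrow R-\nu uu^\top$.
5. Let $z=(I-P)x_t$. Let $s$ be the largest number in $[0,w]$ with $\|R+szz^\top\|\le e\mu$.
6. Set $p\leftarrow\sqrt s\,Px_t$, $q\leftarrow\sqrt s\,z$, $R\leftarrow R+qq^\top$ and $w\leftarrow w-s$.
7. Set $g\leftarrow\eta(Zp+\|p\|^2q)/(1+\eta\|p\|^2)$, and then $Z\leftarrow Z+(q-g)p^\top$.
8. Insert the filtered action $y=p+g$ into the SCFD state $(B,\rho)$. If $w>0$, return to line 4.
9. Output $V_t=B+(\rho+14\tau)I$.

Here $e$ is Euler's number. An *epoch* is a maximal interval of rounds with the same $\tau$. Within an epoch, $\mu$ and $\eta$ are nonincreasing and $\mu\le\tau$. Each pass through lines 4–8 handles a *piece* $\xi=\sqrt s\,x_t=p+q$. If $s<w$ in line 5, the next pass absorbs a direction, so every round terminates.

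The three lemmas below hold at the end of every round. Their sums run over the current epoch.

### 4.1 Separating the Weak Directions

Line 4 keeps the residual covariance below $e\mu$. A heavy direction that rotates slowly can cause many absorptions. However, $\mu$ falls as the heavy mass grows, which keeps the total absorbed mass free of logarithmic factors.

**Lemma 4.1.** *The absorbed eigenvalues satisfy $\sum_i\nu_i\le\frac{17}{4}e\,k\tau$.*

### 4.2 Repairing the Cross Terms

Passing only $p$ to SCFD would lose the cross term $\sum qp^\top$. Line 7 solves $g=\eta Z_{\rm new}\,p$, so it feeds the missing cross term back through later actions. A smaller $\eta$ adds less mass to the tail but lets $Z$ grow larger. The choice $\eta=\mu/\tau^2$ balances the two effects.

**Lemma 4.2.** *$\big\|\sum\xi\xi^\top-\sum yy^\top\big\|\le7\tau$.*

**Lemma 4.3.** *$\operatorname{tail}_k\big(\sum yy^\top\big)\le83k\tau$.*

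### 4.3 Computation and Communication

The output has the same $O(ld)$ description as SCFD. Algorithm 1 runs in polynomial time and stores $O(d^2)$ numbers. Proposition 5.4 reduces the storage when bounds on the spectrum are known.

In the federated version, each agent filters its own actions and keeps its filter state across uploads. It puts the vectors $y$ into its local SCFD sketch. It also enlarges the uploaded scalars so that the total added so far equals its current $14\tau$. The server and the message format of FSCLB are unchanged.

## 5 Error Analysis

**Theorem 5.1.** *For every stream, Algorithm 1 outputs a monotone sketch of size $l$ such that, for all $t$,*

$$C_t\preceq V_t\preceq C_t+\frac{200\,l}{l-k}\max\{\tau_0,\,2\Gamma_k(C_t)\}\,I .$$

For $l=2k$ and small $\tau_0$, (1) shows that this is never worse than a constant times the SCFD bound $\operatorname{tail}_k/k$. It can be better by a factor of order $d/l$.

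**Theorem 5.2.** *Let $C\succeq0$ and $1\le l<d$.*

*(a) There is a stream of at most $2d$ actions with $C_T=C$ on which every monotone sketch of size $l$ has error at least*

$$\frac{\Gamma_l(C)}{24}-\frac{\lambda_d(C)}3 .$$

*(b) If $d\ge3l$, there is a stream with $C_T=C$ on which every monotone sketch of size $l$ with $\rho_t\equiv0$ has error at least $\frac1{10}\sqrt{h_l(C)\lambda_{3l}(C)}$.*

Theorem 5.2 constrains the sequence $V_t$ itself. It therefore covers randomized and offline algorithms with unlimited memory. A bound $\|x_t\|\le L$ can be enforced by splitting each action into equal shorter copies.

On the natural class of streams in Table 1, the two theorems match at the same sketch size.

**Corollary 5.3.** *Let $l\ge2k\ge2$, $d\ge4l$ and $H\ge6l\sigma>0$. Over streams with $\operatorname{tr}C_T\le H$ and $\lambda_{k+1}(C_T)\le\sigma$, the optimal worst-case error of a monotone sketch of size $l$ is*

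$$\Theta\Big(\min\Big\{\frac{d\sigma}{l},\ \Big(\frac{\sigma^2H}{l}\Big)^{1/3}\Big\}\Big),$$

*both online and offline. The worst-case error of SCFD is $\Theta(\min\{d\sigma,H\}/l)$.*

The improvement does not require a full covariance matrix.

**Proposition 5.4.** *Let $0<\mu\le h$ and an integer $b\ge2k+2k\ln(1+h/\mu)$ be given. Suppose that $h_k(C_T)\le h$, $\lambda_{k+1}(C_T)\le\mu$ and $\operatorname{tail}_k(C_T)\le b\mu$. Then a variant of Algorithm 1 stores $O((b+l)d)$ numbers and outputs a monotone sketch of size $l$ with error at most $\frac{85\,l}{l-k}(h\mu^2)^{1/3}$.*

It also survives the server's second sketch.

**Proposition 5.5.** *Run the federated version with any activation order and any upload times. Let $C^{ser}$ be the covariance of the original actions covered by the uploads so far. The server's matrix $V^{ser}$, without the ridge term, is monotone and satisfies*

$$C^{ser}\preceq V^{ser}\preceq C^{ser}+\frac{214\,Ml}{l-k}\max\{\tau_0,\,2\Gamma_k(C^{ser})\}\,I .$$

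**Remark 5.1.** The lower bound tolerates additive violations of monotonicity. Any positive semidefinite sequence $B_t$ of rank at most $l$, with $B_0=0$, becomes monotone after adding $\rho_tI$ with $\rho_t=\sum_{s\le t}\|(B_{s-1}-B_s)_+\|$. So its error plus its total decrease obeys Theorem 5.2(a).

Multiplicative violations are different. Raising all eigenvalues of $C_t$ to at least $\lambda_{l+1}(C_t)$ gives error $\lambda_{l+1}(C_t)$, a nondecreasing determinant, and $V_s\preceq2V_t$ for $s\le t$. A protocol that needs only these weaker properties can avoid the cube root.

## 6 Conclusion

Loewner monotonicity has a polynomial price, but a smaller one than SCFD pays. The optimal error is governed by $\Gamma$, and it is attained online by placing a filter in front of SCFD. Our results concern the sketch, and we claim no new regret bound. The constants are not optimized. We leave open whether the factor $M$ in Proposition 5.5 is necessary, and whether an online algorithm can compete with the best monotone sketch of each individual stream.

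## A Appendix

### A.1 Notation in Proof

Fix the end of a round $t$. Let $\tau,\mu,P,R,Z$ denote the values at that moment, and let $C=C_t$. Number the pieces of the current epoch $j=1,\dots,J$. Piece $j$ belongs to round $t(j)$ and has associated quantities $\xi_j,p_j,q_j,g_j,y_j,\mu_j,\eta_j$. Let $Z_j$ be the value of $Z$ after piece $j$. Put

$$f_j=q_j-g_j,\qquad A=\sum_j\xi_j\xi_j^\top\preceq C,\qquad Q=\sum_jq_jq_j^\top .$$

Let $(u_i,\nu_i)$, $i=1,\dots,N$, be the pairs absorbed in the epoch, in order.

Lines 4 and 6 preserve the identity $R=(I-P)A(I-P)$ between the running values. Hence the $u_i$ are orthonormal, $P=\sum_iu_iu_i^\top$, and

$$Q=R+\sum_i\nu_iu_iu_i^\top,\qquad RP=0,\qquad\|R\|\le e\mu,\qquad e\mu\le\nu_i\le e\tau. \tag{3}$$

In particular, $\|Q\|\le e\tau$.

### A.2 Technical Lemmas

We use the following standard facts.

- $\operatorname{tail}_k(W)$ is the minimum of $\operatorname{tr}(\Pi W)$ over orthogonal projectors $\Pi$ of corank at most $k$. Consequently $\operatorname{tail}_{2k}(W+W')\le\operatorname{tail}_k(W)+\operatorname{tail}_k(W')$.
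- $\sqrt{\operatorname{tail}_k(YY^\top)}$ is the Frobenius distance from $Y$ to the matrices of rank at most $k$.
- Compressing a positive semidefinite matrix to a subspace increases none of its ordered eigenvalues.

**Lemma A.1** ([5, Sections 2.1 and 3.1]). *Suppose $(B,\rho)$ is obtained by any sequence of SCFD insertions and merges from vectors with total covariance $W$. Then $B\preceq W\preceq B+\rho I$, and $\rho\le\operatorname{tail}_k(W)/(l-k)$ for every $k<l$.*

**Lemma A.2.** *Let $\tau\ge\Gamma_k(C)$ be positive and let $\mu=\sqrt{\tau^3/\max\{\tau,h_k(C)\}}$. Then*

$$\sum_{i>k,\ \lambda_i>\mu}\lambda_i\le k\tau,\qquad\sum_{i=k+1}^{2k}\lambda_i\le2k\tau .$$

*Proof.* Let $n$ attain the minimum in $\Gamma_k(C)$. Then $\lambda_{n+1}^3\le h_k\lambda_{n+1}^2\le\tau^3$, so $\lambda_{n+1}\le\mu$. The first sum is therefore at most $\sum_{i=k+1}^n\lambda_i\le k\tau$. The second is at most $k\tau+k\mu\le 2k\tau$. ∎

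**Lemma A.3.** *For every $j\le J$,*

$$Z_jZ_j^\top\preceq\sum_{i\le j}\frac{q_iq_i^\top}{\eta_i},\qquad \eta_jZ_jZ_j^\top+\sum_{i\le j}\big(g_ig_i^\top+f_if_i^\top\big)\preceq Q .$$

*Proof.* Line 7 gives $Z_{i-1}=Z_i-f_ip_i^\top$ and $g_i=\eta_iZ_ip_i$. Expand $Z_{i-1}Z_{i-1}^\top$ and drop the term $\|p_i\|^2f_if_i^\top\succeq0$. This yields

$$\eta_i\big(Z_iZ_i^\top-Z_{i-1}Z_{i-1}^\top\big)\preceq g_if_i^\top+f_ig_i^\top=q_iq_i^\top-g_ig_i^\top-f_if_i^\top .$$

Dividing by $\eta_i$ and summing proves the first claim. For the second, sum directly. Since $\eta_i$ is nonincreasing and $Z_0=0$, summation by parts shows that the left sides add up to at least $\eta_jZ_jZ_j^\top$. ∎

### A.3 Proof of Lemma 4.1

For $s>0$, let $I_s=\{i:\nu_i\ge es\}$. Suppose that $n=|I_s|\ge1$. Consider the last absorption with index in $I_s$, and let $t'$ be the round of the last piece processed before it. Write $C'=C_{t'}$.

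After that piece, $\|R\|$ was at most $e$ times the value of $\mu$ in round $t'$. That value is therefore at least $s$, and line 3 gives

$$h_k(C')\le\tau^3/s^2. \tag{4}$$

Fix $i\in I_s$, and let $A_i,R_i$ be the running values just before $u_i$ is absorbed. Then $A_i\preceq C'$. Let $v$ lie in the span of the vectors absorbed after $u_i$. Both $u_i$ and $v$ are orthogonal to the range of the running projector. Also, $u_i$ is an eigenvector of $R_i$ orthogonal to $v$. Thus

$$\|u_i+v\|_{C'}^2\ge\|u_i+v\|_{A_i}^2\ge\|u_i+v\|_{R_i}^2\ge\nu_i. \tag{5}$$

Let $U$ have columns $u_i$, $i\in I_s$. A Gram determinant is the product of the squared distances from each vector to the span of the later ones. Using (5) and then eigenvalue interlacing,

$$(es)^n\le\det(U^\top C'U)\le\prod_{i\le n}\lambda_i(C').$$

Take logarithms. Apply concavity and (4) to the top $k$ eigenvalues, and $C'\preceq C$ to the others:

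$$n\le\sum_i\ln_+\frac{\lambda_i(C')}{s}\le k\ln\Big(1+\frac{\tau^3}{s^3}\Big)+\sum_{i>k}\ln_+\frac{\lambda_i(C)}s. \tag{6}$$

Let $\phi(s)$ be the right side with the last sum restricted to $\lambda_i(C)>\mu$. For $s\ge\mu$ the restriction changes nothing. For $s<\mu$, (3) gives $|I_s|=|I_\mu|\le\phi(\mu)\le\phi(s)$. So $|I_s|\le\phi(s)$ for all $s>0$.

We have $\int_0^1\ln(1+z^{-3})\,dz\le\frac14+3$ and $\int_0^\infty\ln_+(\lambda/s)\,ds=\lambda$. With Lemma A.2, this gives

$$\sum_i\nu_i=e\int_0^\tau|I_s|\,ds\le e\Big(\frac{13}4k\tau+k\tau\Big)=\frac{17}4e\,k\tau.\qquad∎$$

### A.4 Proof of Lemma 4.2

We first show that $\sum_jq_jq_j^\top/\mu_j\preceq eI$. Consider the running matrix $F=e(I-P)-R/\mu$. It equals $eI$ at the start of the epoch. By line 5, it is positive semidefinite after every piece. Piece $j$ lowers it by exactly $q_jq_j^\top/\mu_j$.

Between pieces $j$ and $j+1$, the level may fall and directions may be absorbed. Work in an eigenbasis of $R$ on the range of $I-P$. Each diagonal entry $e-\nu/\mu_j\ge0$ of $F$ becomes $\max\{e-\nu/\mu_{j+1},0\}$, which is no larger. So $F$ does not increase between pieces, and the claim follows.

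Since $\eta_j=\mu_j/\tau^2$, Lemma A.3 now gives $\|Z\|\le\sqrt e\,\tau$. Expanding $\xi_j=p_j+q_j$ and $y_j=p_j+g_j$,

$$A-\sum_jy_jy_j^\top=Z+Z^\top+\Big(Q-\sum_jg_jg_j^\top\Big). \tag{7}$$

By Lemma A.3, the bracket lies between $0$ and $Q$. The norm of (7) is therefore at most $(2\sqrt e+e)\tau\le7\tau$. ∎

### A.5 Proof of Lemma 4.3

Lemma 4.1 and (3) give $N\mu\le\frac{17}4k\tau$. With Lemma A.2,

$$\operatorname{tail}_k(PAP)\le\sum_{k<i\le N}\lambda_i(C)\le k\tau+N\mu\le\frac{21}4k\tau. \tag{8}$$

The projector only grows during an epoch, so $Pp_j=p_j$. Hence

$$y_j=P\xi_j-Pf_j+(I-P)g_j. \tag{9}$$

The last two terms are orthogonal, and we bound them separately. By Lemma A.3, (3) and Lemma 4.1,

$$\sum_j\|Pf_j\|^2\le\operatorname{tr}(PQ)=\sum_i\nu_i\le12k\tau .$$

Lemma A.3 and (3) also give $\eta_j\|(I-P)Z_j\|^2\le\|R\|\le e\mu$. Since $g_j=\eta_jZ_jp_j$,

$$\sum_j\|(I-P)g_j\|^2\le\frac{e\mu}{\tau^2}\sum_j\mu_j\|p_j\|^2. \tag{10}$$

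Let $a_j=\sum_{i\le j}\|p_i\|^2$. We have $\|p_i\|\le\|P\xi_i\|$. By the eigenvalue sum in (8) and line 3,

$$a_j\le\operatorname{tr}(PC_{t(j)})\le k\,h_k(C_{t(j)})+\frac{21}4k\tau\le\frac{25}4\cdot\frac{k\tau^3}{\mu_j^2}.$$

Omitting the terms with $a_j=0$, and using $\mu_J=\mu$, we obtain

$$\sum_j\mu_j\|p_j\|^2\le\frac52\sqrt{k\tau^3}\sum_j\frac{a_j-a_{j-1}}{\sqrt{a_j}}\le5\sqrt{k\tau^3a_J}\le\frac{25}2\cdot\frac{k\tau^3}{\mu}.$$

So (10) is at most $\frac{25}2e\,k\tau\le34k\tau$. Apply the triangle inequality for the Frobenius norm to (9):

$$\operatorname{tail}_k\Big(\sum_jy_jy_j^\top\Big)\le\Big(\sqrt{21/4}+\sqrt{12+34}\Big)^2k\tau\le83k\tau.\qquad∎$$

### A.6 Proof of Theorem 5.1

Let $W_t$ be the covariance of all filtered actions up to round $t$, and let $\tau_t$ be the scale in that round. Since $\Gamma_k(C_t)$ is nondecreasing,

$$\Gamma_k(C_t)\le\tau_t\le\max\{\tau_0,2\Gamma_k(C_t)\}.$$

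The scales of the epochs so far sum to at most $2\tau_t$. Lemma 4.2 therefore gives

$$\|C_t-W_t\|\le14\tau_t. \tag{11}$$

Let $t_0$ be the last round before the current epoch. By Lemma A.2, (11) and Lemma 4.3,

$$\operatorname{tail}_k(W_t)=\sum_{i=k+1}^{2k}\lambda_i(W_t)+\operatorname{tail}_{2k}(W_t)\le16k\tau_t+\operatorname{tail}_k(W_{t_0})+83k\tau_t .$$

Summing over epochs,

$$\operatorname{tail}_k(W_t)\le198k\tau_t. \tag{12}$$

Lemma A.1, (11) and (12) imply

$$C_t\preceq V_t\preceq C_t+\Big(28+\frac{198k}{l-k}\Big)\tau_tI,$$

which gives the stated bound. Both $B+\rho I$ and $\tau_t$ are nondecreasing, so $V_t$ is monotone. ∎

### A.7 Proof of Theorem 5.2

Work in an orthonormal eigenbasis $v_1,\dots,v_d$ of $C$. Write $h=h_l(C)$ and $\Gamma=\Gamma_l(C)$. Let $\Pi$ project on the span of $v_{l+1},\dots,v_d$. For a monotone sketch with error $\epsilon$, put

$$D_t=V_t-V_{t-1}\succeq0,\qquad\Psi_t=\operatorname{tr}(\Pi B_t)+(l+1)\rho_t .$$

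Note that $\|D_t-x_tx_t^\top\|\le2\epsilon$.

**Lemma A.4.** *Every monotone sketch of size $l$ satisfies $\Psi_t-\Psi_{t-1}\ge\|\Pi D_t\Pi\|$.*

*Proof.* Let $\delta=\rho_t-\rho_{t-1}$. Testing $D_t\succeq0$ on a unit vector in the kernel of $B_t$ shows that $\delta\ge0$. Let $K$ be the compression of $B_t-B_{t-1}$ to the range of $\Pi$. Its largest eigenvalue is $\|\Pi D_t\Pi\|-\delta$. It has at most $l$ negative eigenvalues, because $\operatorname{rank}B_{t-1}\le l$. Each is at least $-\delta$, because $D_t\succeq0$. Hence $\operatorname{tr}K\ge\|\Pi D_t\Pi\|-(l+1)\delta$. ∎

**The stream for (a).** Assume $\Gamma>0$. Let $n$ be the least index with $\sum_{j=l+1}^n\lambda_j\ge l\Gamma$, which exists by (1). Applying the definition of $\Gamma$ with cutoff $n-1$ gives $h\lambda_n^2\ge\Gamma^3$. By minimality, $(n-1-l)\lambda_n<l\Gamma$. As $h\ge\Gamma$,

$$n-l<1+l\sqrt{h/\Gamma}\le2l\sqrt{h/\Gamma}.$$

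Set $a=\sqrt{h\Gamma}/3$. Then

$$\sum_{i\le l}\lfloor\lambda_i/a\rfloor\ge3l\sqrt{h/\Gamma}-l\ge n-l .$$

So we can assign to each $j\in\{l+1,\dots,n\}$ an index $i(j)\le l$, using each $i$ at most $\lambda_i/a$ times. For each such $j$, the stream contains the two actions

$$x_j^\pm=\sqrt{a/2}\;v_{i(j)}\pm\sqrt{\lambda_j/2}\;v_j. \tag{13}$$

Together they contribute $a\,v_{i(j)}v_{i(j)}^\top+\lambda_jv_jv_j^\top$. The stream ends with multiples of the basis vectors that complete the covariance to $C$. It has at most $2d$ actions.

**The bound in (a).** If $\epsilon>\Gamma/24$ there is nothing to prove, so suppose $\epsilon\le\Gamma/24$. We have $a\ge\Gamma/3$, and $a\lambda_j\ge\Gamma^2/3$ for $j\le n$. In a round that plays $x_j^\pm$, with $i=i(j)$, it follows that

$$(D_t)_{ii}\le\frac a2+2\epsilon\le\frac{3a}4,\qquad|(D_t)_{ij}|\ge\frac{\sqrt{a\lambda_j}}2-2\epsilon\ge\Big(\frac12-\frac{\sqrt3}{12}\Big)\sqrt{a\lambda_j}\ge\sqrt{\frac{a\lambda_j}8}.$$

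Since $D_t\succeq0$, we get $(D_t)_{jj}\ge(D_t)_{ij}^2/(D_t)_{ii}\ge\lambda_j/6$. Summing Lemma A.4 over all rounds gives

$$\Psi_T\ge\frac13\sum_{j=l+1}^n\lambda_j\ge\frac{l\Gamma}3 .$$

On the other hand, $\|\Pi V_T\Pi\|\le\lambda_{l+1}+\epsilon$. Thus $\rho_T\le\lambda_{l+1}+\epsilon$, and $\Pi B_T\Pi$ has at most $l$ nonzero eigenvalues, each at most $\lambda_{l+1}+\epsilon-\rho_T$. So $\Psi_T\le(l+1)(\lambda_{l+1}+\epsilon)$, and therefore $\lambda_{l+1}+\epsilon\ge\Gamma/6$.

Finally, $\lambda_{l+1}(V_T)=\lambda_d(V_T)=\rho_T$, so Weyl's inequality gives $\lambda_{l+1}\le\lambda_d+2\epsilon$. Hence $\epsilon\ge\Gamma/18-\lambda_d/3$, which proves (a).

**Part (b).** Assume $\lambda_{3l}>0$. Use (13) for $j=l+1,\dots,3l$ with $a=h/3$. The assignment exists because $\sum_{i\le l}\lfloor\lambda_i/a\rfloor\ge2l$.

If $\rho_t\equiv0$, then $0\preceq D_t\preceq B_T$. So the range of $\Pi D_t$ lies in the range of $\Pi B_T$, a fixed subspace of dimension at most $l$. One of the $2l$ orthonormal vectors $v_{l+1},\dots,v_{3l}$, say $v_j$, is at distance at least $1/\sqrt2$ from this subspace. In the round that plays $x_j^+$,

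$$\Big\|\Pi D_tv_{i(j)}-\tfrac12\sqrt{a\lambda_j}\;v_j\Big\|\le2\epsilon .$$

Thus $\epsilon\ge\sqrt{h\lambda_{3l}}/(4\sqrt6)\ge\sqrt{h\lambda_{3l}}/10$. ∎

### A.8 Proof of Corollary 5.3

For the upper bound, apply Theorem 5.1 and (1) with $\lfloor l/2\rfloor\ge k$ in place of $k$, and with $\tau_0\le\sigma$. The upper bound for SCFD follows from Lemma A.1.

For the lower bounds, let $n=\min\{d-2,\lfloor H/(2\sigma)\rfloor\}\ge3l$. Let $C$ have one eigenvalue $H/2$, then $n$ eigenvalues $\sigma$, and then zeros. Then $\lambda_d=0$, $h_l\ge H/(2l)$, and

$$\operatorname{tail}_l(C)=(n+1-l)\sigma\ge\tfrac14\min\{d\sigma,H\}.$$

Every cutoff in the definition of $\Gamma_l$ either includes the whole tail or is followed by an eigenvalue $\sigma$. Hence

$$\Gamma_l(C)\ge\min\Big\{\frac{d\sigma}{4l},\ \frac H{4l},\ \Big(\frac{\sigma^2H}{2l}\Big)^{1/3}\Big\}.$$

Since $H/l\ge(\sigma^2H/l)^{1/3}$, Theorem 5.2(a) gives the claim. For the same $C$, (2) gives the lower bound for SCFD, and Theorem 5.2(b) gives the third row of Table 1. ∎

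### A.9 Proof of Proposition 5.4

Run a single epoch with the given $\mu$ and with $\tau=(h\mu^2)^{1/3}\ge\mu$, without storing $C$. After each execution of line 4, replace $R$ by $(R-\lambda_b(R)I)_+$. Then $\operatorname{rank}R\le b$ at all times. Let $\delta$ be the sum of the thresholds $\lambda_b(R)$ used.

The invariant becomes $0\preceq R\preceq(I-P)A(I-P)$, which is all that (5) needs. Every $\nu_i$ equals $e\mu$. The first inequality of (6), with $s=\mu$, gives $N\le k\ln(1+h/\mu)$. Hence

$$N+k\le b/2,\qquad N\mu\le k\mu\ln(1+\tau^3/\mu^3)\le3k\tau .$$

The matrices $P$ and $Z=ZP$ have rank at most $N$, so the state fits in $O((b+l)d)$ numbers.

Now $Q=R+\sum_i\nu_iu_iu_i^\top+E$, where $0\preceq E\preceq\delta I$ and $\operatorname{tr}E=b\delta$. So $\|Q\|\le e\mu+\delta$. Also $(I-P)Q(I-P)=(I-P)A(I-P)$, and the trace of this matrix is at most $k\|Q\|+\operatorname{tail}_k(C_T)$. Therefore

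$$b\delta\le\operatorname{tr}Q\le(N+k)\|Q\|+b\mu\le\frac b2(e\mu+\delta)+b\mu .$$

It follows that $\delta\le(e+2)\mu$ and $\|Q\|\le8\mu$.

Lemma A.3, (7) and (9) remain valid. They give $\|Z\|^2\le8\tau^2$, and so $\|C_t-W_t\|\le14\tau$. Moreover,

$$\operatorname{tail}_k(PAP)\le N\mu\le3k\tau,\qquad\sum_j\|Pf_j\|^2\le8N\mu\le24k\tau,$$

$$\sum_j\|g_j\|^2\le8\mu\eta\sum_j\|p_j\|^2\le\frac{8\mu^2}{\tau^2}(kh+N\mu)\le32k\tau .$$

Thus $\operatorname{tail}_k(W_t)\le(\sqrt3+\sqrt{56})^2k\tau\le85k\tau$. By Lemma A.1, the error is at most $\big(28+\frac{85k}{l-k}\big)\tau\le\frac{85l}{l-k}\tau$. ∎

### A.10 Proof of Proposition 5.5

Monotonicity was shown in Section 3.2. Put $\tau=\max\{\tau_0,2\Gamma_k(C^{ser})\}$. For each agent that has uploaded, let $C^{(m)}$, $W^{(m)}$ and $\tau^{(m)}$ be its original covariance, filtered covariance and scale at its last upload. Since $C^{(m)}\preceq C^{ser}$, we have $\tau^{(m)}\le\tau$.

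Let $\Pi$ project away from the top $k$ eigenvectors of $C^{ser}$. By (11),

$$\Pi W^{(m)}\Pi\preceq\Pi C^{ser}\Pi+14\tau I .$$

By Lemma A.2, the top $k$ eigenvalues of the left side sum to at most $16k\tau$. By (12), the others sum to at most $198k\tau$. So $W=\sum_mW^{(m)}$ satisfies

$$\operatorname{tail}_k(W)\le\operatorname{tr}(\Pi W)\le214Mk\tau .$$

The server holds $V^{ser}=B+\big(\rho+14\sum_m\tau^{(m)}\big)I$, where $(B,\rho)$ satisfies Lemma A.1 for $W$. Applying (11) to each agent gives

$$C^{ser}\preceq V^{ser}\preceq C^{ser}+M\Big(28+\frac{214k}{l-k}\Big)\tau I ,$$

which implies the stated bound. ∎
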